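# COUNTING THE ZEROS OF POLYNOMIAL MERIT FUNCTIONS: THE BÉZOUT BOUND HOLDS IN THREE VARIABLES AND CAN FAIL IN FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a sum of squares of real polynomials of degree at most $k$ in $n$ variables. When its minimum is zero, its global minimizers are its zeros. We prove that for $n\le 3$ the zeros form at most $k^n$ connected components. This bound is sharp and needs no assumption on the complex solutions of the underlying equations. For each fixed $n\ge4$ and all large $k$, we construct such an $f$ with a positive definite leading form and a finite zero set of at least $((2n-3)/4-o(1))k^n$ points. Hence the bound $k^n$ on isolated zeros, conjectured by Ottaviani and Shapiro, holds for all degrees exactly when $n\le3$. When $n\ge3$ and the complex solution set has dimension at most one, we bound the number of components by $(n-1)k^n/2$ and show that this is asymptotically sharp as $k\to\infty$. For all large $k$ and $n$, a finite zero set can have $(1.36k)^n$ or more points.

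**Key words.** global minimizer, normal polynomial, sum of squares, real Bézout bound

**AMS subject classifications.** 90C26, 14P05, 14P25

## 1. Introduction.

Merit functions of polynomial equations are a basic source of global optimization problems. In [10], Qi and Teo called a polynomial *normal* when its leading form is positive definite. In [11], Qi, Wan, and Yang designed global descent methods for normal quartics. They observed that the Bézout theorem does not settle how many minimizers there are, since a normal polynomial may be minimal along a whole manifold. They therefore passed to connected components and deduced that there are finitely many minimum levels.

We seek sharp counts of such components at the global level of a merit function

$$f=p_1^2+\cdots+p_s^2,\qquad p_i\in\mathbb R[x_1,\dots,x_n],\qquad \deg p_i\le k. \tag{1}$$

Here $k\ge1$, and the number $s$ is arbitrary. Any zeros of $f$ are its global minimizers. Denote by

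- $c(n,k)$ the largest number of connected components of the zero set of $f$;
- $z(n,k)$ the largest number of isolated zeros of $f$;
- $z^*(n,k)$ the largest number of zeros when $f$ is normal of degree $2k$ and has finitely many zeros.

A grid on one side and the Oleinik–Petrovsky–Thom–Milnor bound [9] on the other give

$$k^n\le z^*(n,k)\le z(n,k)\le c(n,k)\le k(2k-1)^{n-1}. \tag{2}$$

The Bézout theorem does not close this gap, because an isolated real solution may lie on a complex curve or surface of solutions.

In [5], Choi, Lam, and Reznick studied $z^*(n,k)$ in the language of forms. They proved that $z^*(2,k)=k^2$, and they also treated quartics in three variables. Ottaviani and Shapiro conjectured that $z(n,k)=k^n$ for all $n$ and $k$; see [12]. For equations of unequal degrees, an example of Fulton [6, Chapter 13] shows that the product of the degrees is not a bound. In [1], Barone and Basu gave substitutes for that product, with constants depending on $n$. For finite zero sets of general nonnegative polynomials in two variables, see [3].

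We claim no priority for the fact that the conjecture fails in sufficiently many variables. The present author recalls an informal announcement, for which no reference is at hand, of a quartic sum of squares with $1152>2^{10}$ zeros in ten variables. The equations $x_j^2=(t-j)(t-j-1)$ for $1\le j\le8$ and $x_9^2=(t-1)(9-t)$ realize that count.

This leaves two questions. In which dimensions is the Bézout number a valid bound for real solutions? By how much can it be exceeded in the others? We answer the first question completely and the second in part.

Section 2 collects the facts about curves that we use. In section 3, we prove the bound $(n-1)k^n/2$ for $n\ge3$ when the complex solution set has dimension at most one. In section 4, we remove that assumption for $n=3$ and obtain

$$z^*(3,k)=z(3,k)=c(3,k)=k^3\qquad\text{for all }k\ge1.$$

Section 5 prepares a plane curve for the constructions. In section 6, we show that the bound of section 3 is asymptotically attained by isolated solutions. In particular, $z(4,k)>k^4$ for $k\ge9$. In section 7, we show that $z^*(n,k)>k^n$ for each $n\ge4$ once $k$ is large, and that for large $k$ the excess is exponential in $n$. Section 8 lists what remains open.

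## 2. Real algebraic curves.

Let $V\subset\mathbb C^n$ be the common zero set of the $p_i$ in (1). For $X\subset\mathbb C^n$, write $X_{\mathbb R}=X\cap\mathbb R^n$. Let $b(S)$ be the number of connected components of a real algebraic set $S$. This number is finite [2], and $b(S\cup S')\le b(S)+b(S')$.

By a *prime curve* we mean a curve $D\subset\mathbb C^n$ defined by a prime ideal $\mathfrak p$ of $\mathbb R[x_1,\dots,x_n]$. Over $\mathbb C$, it is either irreducible or the union of two conjugate irreducible curves. A real polynomial outside $\mathfrak p$ vanishes identically on neither of them. An isolated point of $D_{\mathbb R}$ is a singular point of $D$, by the implicit function theorem.

We need three published facts.

(a) Let $D$ be a reduced curve of degree $\delta$, and let the polynomial $h$ vanish identically on no component of $D$. Then $h$ has at most $\delta\deg h$ zeros on $D$, even if singular points of $D$ are counted twice [6, Chapters 8 and 12].

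(b) Let the real polynomials $g_1,\dots,g_{n-1}$ have degree at most $k$, and suppose that their complex zero set has dimension at most one. This set is a finite, possibly empty, union of prime curves $D$. Define the *multiplicity* $\mu_D$ as the length of $\mathbb R[x]_{\mathfrak p}/(g_1,\dots,g_{n-1})$. Then [6, section 12.3]

$$\sum_D\mu_D\deg D\le k^{n-1}. \tag{3}$$

(c) Let $D$ be one of the curves in (b), of degree $\delta$. By a theorem of Chardin and Philippon [4, Corollaire 3], the Hilbert function of the projective closure of $D$ is at least $\delta(\tau+1-(n-1)(k-1))$ in every degree $\tau>(n-1)(k-1)$. The Hilbert polynomial is $\delta\tau+1-p_a$, where $p_a$ is the arithmetic genus. Hence

$$p_a\le 1+\delta\big((n-1)(k-1)-1\big). \tag{4}$$

Fact (c) is used only for $n\ge4$.

## 3. Solution sets of complex dimension at most one.

Our plan is to charge each prime curve in (3) for its own real components. The first proposition does this when the equations are generically transversal along the curve.

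PROPOSITION 1. *Let $D\subset\mathbb C^n$ be a prime curve of degree $\delta$. Let $q_1,\dots,q_{n-1}$ be real polynomials that vanish on $D$ and have linearly independent gradients at some point of $D$. Then*

$$b(D_{\mathbb R})\le\frac{\delta}{2}\Big(2+\sum_{i=1}^{n-1}(\deg q_i-1)\Big).$$

*Proof.* Choose a generic real linear form $\ell$. It vanishes at no point at infinity of $D$, so its restriction to $D$ is proper and has finite fibers. Also,

$$J=\det(\nabla q_1,\dots,\nabla q_{n-1},\nabla\ell)$$

does not vanish identically on $D$.

At a point of $D$ where the gradients of the $q_i$ are independent, $D$ is smooth. Hence $J$ vanishes at all singular points of $D$. It also vanishes at a smooth real point where $\ell|_{D_{\mathbb R}}$ has a local extremum, since all $n$ gradients annihilate the tangent vector there.

Choose $M$ so that every component of $D_{\mathbb R}$ meets the slab $|\ell|<M$, and put $h=J\cdot(\ell^2-M^2)$. For a component $K$, the set $K'=K\cap\{|\ell|\le M\}$ is compact and nonempty. Every minimizer and every maximizer of $\ell$ on $K'$ is a zero of $h$.

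If $\ell$ is not constant on $K'$, this gives two distinct zeros of $h$ in $K$. If it is constant, then $K'$ is finite and meets the open slab. Thus $K$ is a single point, which is singular on $D$. In either case $K$ contributes at least two to the count in fact (a). Therefore $2b(D_{\mathbb R})\le\delta\deg h$. ∎

Along a multiple curve, the gradients of the given equations are everywhere dependent. The next proposition shows that the multiplicity pays for this degeneracy.

PROPOSITION 2. *Let $n\ge3$, and let $D$ be one of the prime curves in fact* (b), *with degree $\delta$ and multiplicity $\mu$. Then*

$$b(D_{\mathbb R})\le\frac{n-1}{2}\,k\mu\delta. \tag{5}$$

*Proof.* We distinguish three cases.

(i) *$n=3$.* Let $q$ be a nonzero element of $\mathfrak p$ of least degree $e$, so that $1\le e\le k$. Some partial derivative of $q$, say $q_{x_3}$, is nonzero. By minimality, $q_{x_3}\notin\mathfrak p$. Hence $q$ is not in the square of the maximal ideal of the two-dimensional regular local ring $\mathbb R[x]_{\mathfrak p}$. It follows that

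$$\mathcal O=\mathbb R[x]_{\mathfrak p}/(q)$$

is a discrete valuation ring. Let $v$ be its valuation, and let $\pi\in\mathfrak p$ represent a uniformizer. We have

$$1\le\nu:=\min\{v(g_1),v(g_2)\}=\operatorname{length}\mathcal O/(g_1,g_2)\le\mu .$$

Let $g\in\{g_1,g_2\}$ attain this minimum.

The derivations

$$q_{x_3}\partial_{x_1}-q_{x_1}\partial_{x_3},\qquad q_{x_3}\partial_{x_2}-q_{x_2}\partial_{x_3}$$

annihilate $q$, so they act on $\mathcal O$. At a generic point of $D$ they span the tangent plane of $q=0$. Since $q$ and $\pi$ generate $\mathfrak p$ locally and $D$ is generically smooth, $\nabla q$ and $\nabla\pi$ are independent at such a point. Hence one of the two derivations, denoted by $\partial$, satisfies $\partial\pi\notin\mathfrak p$.

By the Leibniz rule, $\partial$ lowers every finite positive valuation by exactly one. Thus $q'=\partial^{\nu-1}g$ lies in $\mathfrak p$, while $\partial q'$ does not. So $\nabla q$ and $\nabla q'$ are generically independent on $D$. Moreover,

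$$\deg q'\le k+(\nu-1)(e-2).$$

Proposition 1 now gives

$$b(D_{\mathbb R})\le\frac\delta2(e+\deg q')\le\frac{\delta}{2}(\nu+1)k\le k\mu\delta .$$

(ii) *$n\ge4$ and $\mu=1$.* The $g_i$ generate $\mathfrak p$ locally, so their gradients are generically independent on $D$. Proposition 1 gives

$$b(D_{\mathbb R})\le\frac\delta2\big(2+(n-1)(k-1)\big)\le\frac{n-1}{2}k\delta .$$

(iii) *$n\ge4$ and $\mu\ge2$.* We first check that $b(D_{\mathbb R})\le p_a+1+\delta$.

Suppose that $D$ is irreducible over $\mathbb C$, of geometric genus $\gamma$. By Harnack's theorem [2], the real part of its projective normalization consists of at most $\gamma+1$ circles. Deleting the at most $\delta$ points over infinity leaves at most $\gamma+1+\delta$ connected pieces. A real point of $D$ outside their images is singular, and there are at most $p_a-\gamma$ singular points.

Suppose instead that $D$ has two conjugate components. Each real point lies on both and is therefore singular. The genus formula allows at most $p_a+1$ singular points.

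In both situations, (4) yields

$$b(D_{\mathbb R})\le 2+\delta(n-1)(k-1)\le(n-1)k\delta .$$

This implies (5), because $\mu\ge2$. ∎

We can now add up the contributions of all curves.

THEOREM 3 (complex dimension at most one). *Let $n\ge3$. If the complex solution set $V$ of the equations $p_i=0$ in* (1) *has dimension at most one, then*

$$b(V_{\mathbb R})\le\frac{n-1}{2}\,k^n .$$

*Proof.* No irreducible variety of dimension at least two lies in $V$. We can therefore choose, one after another, real linear combinations $g_1,\dots,g_{n-1}$ of the $p_i$ whose zero set has dimension at most one. This set contains $V$. Write it as a union of prime curves $D$, so that

$$b(V_{\mathbb R})\le\sum_D b(V_{\mathbb R}\cap D).$$

If $D\subset V$, its term is bounded by (5). Otherwise some $p_i$ does not vanish identically on $D$. By fact (a), $V\cap D$ then has at most $k\deg D$ points, which is again at most the right side of (5). Summing and applying (3) proves the theorem. ∎

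## 4. The Bézout bound in three variables.

For $n=3$, the constant in Theorem 3 equals one. Surfaces remain to be treated. We reduce them to curves and points by a nearest point problem, whose optimality conditions do not raise the degree.

PROPOSITION 4. *If $h\in\mathbb R[x_1,x_2,x_3]$ has degree $e\ge1$, then its real zero set $S$ has at most $e^3$ connected components.*

*Proof.* We may assume that $h$ is squarefree. On each irreducible complex component of $h=0$, select a point $\bar x$ with $\nabla h(\bar x)\ne0$. Choose $a\in\mathbb R^3$ so that $(\bar x-a)\times\nabla h(\bar x)\ne0$ at all the selected points. The equations

$$h(x)=0,\qquad (x-a)\times\nabla h(x)=0$$

have degree at most $e$. Their complex solution set $W$ contains no component of the surface $h=0$, so $\dim W\le1$.

Every component of $S$ is closed and thus has a point nearest to $a$. At that point either $\nabla h=0$ or the Lagrange condition holds, so the point lies in $W_{\mathbb R}$. Since $W_{\mathbb R}\subset S$, Theorem 3 gives $b(S)\le b(W_{\mathbb R})\le e^3$. ∎

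This leads to our first main result.

THEOREM 5 (real Bézout bound). *Let $n\le3$ and $k\ge1$. The real solution set of any system of real polynomial equations of degree at most $k$ in $n$ variables has at most $k^n$ connected components. Consequently,*

$$z^*(n,k)=z(n,k)=c(n,k)=k^n .$$

*Proof.* Let $n=3$. We may assume that the $p_i$ are not all zero. Let $h$ be their greatest common divisor, of degree $e$. Then $V=\{h=0\}\cup V'$, where $V'$ is defined by the polynomials $p_i/h$. These have degree at most $k-e$ and no common factor, so $\dim V'\le1$. The first set is empty if $e=0$, and the second is empty if $e=k$. Proposition 4 and Theorem 3 give

$$b(V_{\mathbb R})\le e^3+(k-e)^3\le k^3 .$$

For $n<3$, introduce $3-n$ new variables and confine each to $k$ values by an equation of degree $k$. This multiplies the number of components by $k^{3-n}$, so the bound follows from the case $n=3$. The equalities follow from (2). ∎

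## 5. A plane curve with many solitary points.

The constructions use a rational Harnack curve. Curves of this kind are well known; see [7, 8]. We derive the properties that we need from an explicit parametrization.

Let $k\ge3$. For small $\epsilon\ge0$, let $C_\epsilon\subset\mathbb P^2$ be the image of $\mathbb P^1$ under

$$\zeta\mapsto(t:x:w)=\Big(\zeta^k:(1-\zeta)^k:\prod_{i=1}^k(1-i\epsilon \zeta)\Big). \tag{6}$$

We call the image of the real projective line the *arc*. It is compact and varies continuously with $\epsilon$. Real points of $C_\epsilon$ off the arc are called *solitary*. Affine coordinates refer to $w=1$.

A point $\zeta$ of the upper half-plane is the apex of a triangle with base $[0,1]$. The base angles $(\arg \zeta,-\arg(1-\zeta))$ and the side lengths $(|\zeta|,|1-\zeta|)$ give diffeomorphisms of the half-plane onto

$$\Theta=\{(\alpha,\beta):\alpha,\beta>0,\ \alpha+\beta<\pi\}\quad\text{and}\quad\Omega=\{(u,v):|u-v|<1<u+v\},$$

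respectively. For integers $i,j\ge1$ with $i+j<k$, let $\zeta_{ij}$ have base angles $(\pi i/k,\pi j/k)$. The number of these points is

$$\gamma_k=\frac{(k-1)(k-2)}2 .$$

PROPOSITION 6. *For all small $\epsilon>0$, the curve $C_\epsilon$ is defined by a real form $F(t,x,w)$ of degree $k$, and the following statements hold.*

(i) *No two coordinates vanish at the same point of $C_\epsilon$. In particular, $F(0,1,0)\ne0$.*

(ii) *There are finitely many solitary points, all with $w\neq0$. Among them are $\gamma_k$ distinct points that tend to the points $(\zeta_{ij}^k,(1-\zeta_{ij})^k)$ as $\epsilon\to0$.*

(iii) *There is a $T>1$ such that $|t|<T$ at all solitary points, and $F(t,\cdot,1)$ has $k$ distinct real roots for every real $t$ with $|t|\ge T$.*

*Proof.* Let $0<k\epsilon<1$. The three coordinates in (6) have pairwise disjoint zero sets, which proves (i).

The curve meets $w=0$ in the $k$ distinct points $(1:(i\epsilon-1)^k:0)$, all on the arc. Hence it has degree exactly $k$, and (6) is birational. A solitary point has two distinct preimages $\zeta$ and $\bar \zeta$, so there are only finitely many such points.

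At $\epsilon=0$, the image of $\zeta_{ij}$ is real and satisfies

$$(|t|^{1/k},|x|^{1/k})=(|\zeta_{ij}|,|1-\zeta_{ij}|)\in\Omega .$$

These images are distinct. They lie off the arc, since a real $\zeta$ gives a pair outside $\Omega$. Near $\zeta_{ij}$, the arguments of $t$ and $x$ are local coordinates. By the implicit function theorem, there is a nearby parameter with a real image for every small $\epsilon$. These images remain distinct and off the arc. This proves (ii).

As $|t|\to\infty$, the polynomial $t^{-k}F(t,t\xi,1)$ in $\xi$ tends to $F(1,\xi,0)$, which has $k$ simple real roots. This proves (iii). ∎

To obtain finite zero sets, we will have to discard the arc. The next proposition separates it from most solitary points by a rational function whose degree does not depend on $k$.

PROPOSITION 7. *For each $\eta\in(0,1)$ there is an even integer $r\ge2$ with the following property. For all large $k$, one can choose $\epsilon$ as in Proposition 6 and real forms $G,E$ of degree $r$ such that $E>0$ at all real points of $C_\epsilon$, and $\chi=G/E$ satisfies*

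(i) *$0\le\chi<1+\eta$ at all real points of $C_\epsilon$;*

(ii) *$\chi<\eta$ on the arc;*

(iii) *$\chi>1-\eta$ at no fewer than $(1-\eta)k^2/2$ solitary points.*

*Proof.* Transfer the normalized area measure of $\Theta$ to $\Omega$. Choose finitely many disjoint closed rectangles $Q=[u_1,u_2]\times[v_1,v_2]$ in $\Omega$, of total measure greater than $1-\eta$. Let $L$ be their number. Choose $\theta>1$ so close to one that the enlarged rectangles

$$Q^+=[u_1/\theta,\theta u_2]\times[v_1/\theta,\theta v_2]$$

are still disjoint and contained in $\Omega$, while the shrunken rectangles

$$Q^-=[\theta u_1,u_2/\theta]\times[\theta v_1,v_2/\theta]$$

still have total measure greater than $1-\eta$. These choices do not depend on $k$.

Define

$$\phi_Q=\frac{t^2}{u_2^{2k}}+\frac{u_1^{2k}}{t^2}+\frac{x^2}{v_2^{2k}}+\frac{v_1^{2k}}{x^2},\qquad \chi=\sum_Q\frac1{1+\phi_Q}.$$

In homogeneous coordinates, $1/(1+\phi_Q)=t^2x^2w^2/E_Q$, where

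$$E_Q=t^2x^2w^2+u_2^{-2k}t^4x^2+u_1^{2k}x^2w^4+v_2^{-2k}t^2x^4+v_1^{2k}t^2w^4 .$$

This form is positive unless two coordinates vanish. So we can take $E=\prod_Q E_Q$, $G=\chi E$, and $r=6L$.

Where exactly one coordinate vanishes, $\chi=0$. Where none vanishes, put $(u,v)=(|t|^{1/k},|x|^{1/k})$. Then $\phi_Q\ge\theta^{2k}$ if $(u,v)\notin Q^+$, and $\phi_Q\le4\theta^{-2k}$ if $(u,v)\in Q^-$. Since the $Q^+$ are disjoint, $\chi\le1+L\theta^{-2k}$. This gives (i) for large $k$.

On the arc of $C_0$ we have $\chi\le L\theta^{-2k}$. The angles of the points $\zeta_{ij}$ become equidistributed in $\Theta$ as $k\to\infty$. So, for large $k$, at least $(1-\eta)k^2/2$ of them have side lengths in some $Q^-$. At their images, $\chi\ge1/(1+4\theta^{-2k})$. Thus the strict inequalities in (ii) and (iii) hold at $\epsilon=0$. By compactness of the arc and Proposition 6(ii), they persist for small $\epsilon>0$. ∎

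## 6. Systems with many isolated solutions.

Fix integers $N\ge m\ge1$. Let $\ell_0,\dots,\ell_N$ be affine functions on $\mathbb R^m$ in general position: any $m$ of them have a unique common zero, and no $m+1$ have a common zero. With $F$ and $T$ as in Proposition 6, put $t_j=\Lambda\ell_j(y)$ for $y\in\mathbb R^m$. For a sufficiently large constant $\Lambda$,

$$\text{if }|t_j|\le T\text{ for }m\text{ indices }j,\text{ then }|t_i|>T\text{ for all other indices }i. \tag{7}$$

Indeed, as $\Lambda\to\infty$, the hypothesis confines $y$ to a shrinking neighborhood of a point where the other $\ell_i$ are nonzero. The function $t_0$ is reserved for the next section.

Consider the following system in the $N+m$ variables $(y,x_1,\dots,x_N)$:

$$F(t_j,x_j,1)=0,\qquad j=1,\dots,N. \tag{8}$$

THEOREM 8 (isolated solutions). *Let $k\ge3$. The complex solution set of* (8) *has dimension $m$, and* (8) *has at least*

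$$\binom Nm\gamma_k^{\,m}\,k^{N-m}$$

*isolated real solutions.*

*Proof.* By Proposition 6(i), each equation has degree $k$ in $x_j$, with a constant leading coefficient. Hence the complex solution set is finite over $\mathbb C^m$ and has dimension $m$.

Choose a set $I\subset\{1,\dots,N\}$ of $m$ indices, and a solitary point $(t_j,x_j)$ for each $j\in I$. This determines $y$. By (7) and Proposition 6(iii), each of the other $x_j$ has $k$ possible real values. Different choices give different solutions, since $I=\{j\ge1:|t_j|<T\}$.

A solitary point is isolated in the real curve. So a real solution near one of those just constructed has the same $(t_j,x_j)$ for $j\in I$, and hence the same $y$. Only finitely many solutions have a given $y$. Thus the constructed solutions are isolated. ∎

The case $m=1$, $N=n-1$ matches the upper bound of section 3.

COROLLARY 9. *For $n\ge3$ and $k\ge3$, some system satisfying the hypothesis of Theorem 3 has at least*

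$$\frac{n-1}{2}(k-1)(k-2)k^{n-2}$$

*isolated real solutions. Hence the constant $(n-1)/2$ in Theorem 3 is the best possible for every $n\ge3$. Also, $z(n,k)>k^n$ whenever $n\ge4$ and $k\ge9$.*

For instance, three equations of degree nine in four variables can have $6804$ isolated real solutions, whereas $9^4=6561$.

## 7. Normal polynomials with many global minimizers.

System (8) also has real solutions that are not isolated, including some at infinity. We remove all of them with one more variable and one more equation. In four variables there is room for only two copies of the curve, and these contribute slightly fewer than $k^4$ solutions. The new equation must therefore supply further solutions of its own.

Denote $\lambda=(1+\sqrt3)/2=1.366\ldots$.

THEOREM 10 (finite sets of global minimizers). *For every fixed $n\ge4$,*

$$\liminf_{k\to\infty}\frac{z^*(n,k)}{k^n}\ \ge\ \max\Big\{\frac{2n-3}{4},\ \frac{\lambda^{n-2}}{n}\Big\}>1 .$$

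*Proof.* Write $n=N+m+1$ with $N\ge m\ge1$. Fix $0<\eta\le1/(4N)$. For large $k$, take $F,G,E,r$ from Proposition 7, and then choose the $t_j$ as in section 6.

We use homogeneous coordinates $(y,x_1,\dots,x_N,\xi,w)$ and regard the $t_j$ as linear forms in $(y,w)$. Let $F_j,G_j,E_j$ be $F,G,E$ evaluated at $(t_j,x_j,w)$. Define the form

$$H=\Big(m-\frac12\Big)\prod_{j=1}^N E_j-\sum_{j=1}^N G_j\prod_{i\ne j}E_i ,$$

of degree $d=Nr$. This degree is even and independent of $k$.

*The sign of $H$.* Consider a real point with $F_1=\cdots=F_N=0$. If some triple $(t_j,x_j,w)$ is zero, then $H=0$. Otherwise all $E_j$ are positive, and $H$ has the sign of

$$m-\frac12-\sum_{j=1}^N\chi(t_j:x_j:w).$$

If fewer than $m$ of the points $(t_j:x_j:w)$ are solitary, the sum is less than $(m-1)(1+\eta)+N\eta\le m-\frac12$. Hence $H<0$ forces at least $m$ of them to be solitary. In that case $w\ne0$, and with $w=1$ there are only finitely many possibilities for $(y,x)$.

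Call a solution of (8) *selected* if it is constructed as in Theorem 8 from the solitary points in Proposition 7(iii). At a selected solution the sum exceeds $m(1-\eta)>m-\frac12$, so $H<0$. The number of selected solutions is at least

$$\binom Nm\Big(\frac{(1-\eta)k^2}{2}\Big)^m k^{N-m}. \tag{9}$$

*The new equation.* Let $\sigma$ be the sum of the squares of all homogeneous coordinates. Below we choose two forms $A,B$ of equal degree, both monic in $\xi$. For a small $\kappa>0$, put

$$\Psi=\sigma^{d/2}(A^2+\kappa B^2)+HB^2 .$$

At a real projective point,

$$\Psi=0\quad\text{implies}\quad H<0\ \text{ or }\ A=B=0. \tag{10}$$

As a polynomial in $\xi$, $\Psi$ has leading coefficient $1+\kappa$. Hence only finitely many real solutions of

$$F_1=\cdots=F_N=\Psi=0 \tag{11}$$

have $H<0$, and none of these has $w=0$.

Over a selected solution, $A$ and $B$ will have no common root $\xi$. Then $\Psi>0$ at the real roots of $B$. If $\kappa$ is small, $\Psi<0$ at the real roots of $A$. One value of $\kappa$ serves all the finitely many selected solutions. So $\Psi$ vanishes between any root of $A$ and any adjacent root of $B$.

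We make two choices of $A$ and $B$. In both, $\deg\Psi\le k$.

(i) Let $m=1$, $N=n-2$, and $h=\lfloor(k-d)/2\rfloor$. Take

$$A=\prod_{i=1}^h(\xi-2it_0),\qquad B=\prod_{j=1}^h\big(\xi-(2j+1)t_0-w\big).$$

At a selected solution, $|t_0|>1$ by (7). The roots of $A$ and $B$ therefore strictly interlace, and $\Psi$ has at least $2h-1$ real roots.

Next consider solutions of (11) with $A=B=0$. For some $i,j$ we have

$$(2i-2j-1)t_0=w,\qquad \xi=2it_0 .$$

If $w=0$, then $t_0=\xi=0$. Since $m=1$, this gives $y=0$, and then $x=0$ by Proposition 6(i). So there is no such projective point. For $w=1$ we obtain $h^2$ distinct pairs $(t_0,\xi)$, all with $|t_0|\le1$. By (7), each extends to exactly $k^N$ real solutions. None of these lies over a selected solution.

By (10), system (11) thus has finitely many real solutions, none at infinity. By (9), their number is at least

$$N\frac{(1-\eta)k^2}{2}k^{N-1}(2h-1)+h^2k^N=\Big(\frac{(1-\eta)(n-2)}2+\frac14-o(1)\Big)k^n. \tag{12}$$

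(ii) Let $m$ be arbitrary, $h=\lfloor(k-d)/4\rfloor$, and $\rho=w^2+\|y\|^2$. Take

$$A=\prod_{i=1}^h\big(\xi^2-(2i)^2\rho\big),\qquad B=\prod_{i=1}^h\big(\xi^2-(2i-1)^2\rho\big).$$

A real solution with $A=B=0$ would have $\xi=\rho=0$, so that all its coordinates vanish. Again (11) has finitely many real solutions, none at infinity.

Over a selected solution, the roots of $A$ and $B$ interlace on each half-line. This gives at least $4h-2$ real roots of $\Psi$. By (9), the number of real solutions is at least

$$\Big(\binom{n-1-m}{m}\Big(\frac{1-\eta}2\Big)^m-o(1)\Big)k^n. \tag{13}$$

*The merit function.* In either case, set $w=1$ in the form

$$F_1^2+\cdots+F_N^2+\sigma^{k-\deg\Psi}\,\Psi^2 .$$

The resulting polynomial $f$ has the shape (1), and its zeros are the real solutions of (11). There are no real solutions with $w=0$, so $f$ is normal of degree $2k$.

Let $k\to\infty$ and then $\eta\to0$. From (12) we obtain the bound $(2n-3)/4$. From (13) we obtain the bound $\binom{n-1-m}{m}2^{-m}$ for every $m\ge1$. The latter also holds for $m=0$, by (2).

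Finally, the sums $S_j=\sum_m\binom{j-m}{m}2^{-m}$ satisfy

$$S_0=S_1=1,\qquad S_j=S_{j-1}+\tfrac12S_{j-2}.$$

Since $\lambda^2=\lambda+\frac12$, induction gives $S_j\ge\lambda^{j-1}$. The sum $S_{n-1}$ has at most $n$ nonzero terms, so one of them is at least $\lambda^{n-2}/n$. ∎

Adding polynomials in separate variables turns this into a statement for fixed degree.

COROLLARY 11. *For every $\omega\in(1,\lambda)$ there are $k_0$ and $n_0$ such that $z^*(n,k)\ge(\omega k)^n$ for all $k\ge k_0$ and $n\ge n_0$.*

*Proof.* Fix $\omega'\in(\omega,\lambda)$. By Theorem 10, there are $n_1$ and $k_0$ such that $z^*(n_1,k)\ge(\omega'k)^{n_1}$ for all $k\ge k_0$. A sum of normal polynomials of degree $2k$ in disjoint sets of variables is normal. For merit functions, its zero set is the product of their zero sets. Using blocks of $n_1$ variables and a grid in the remaining ones, we get

$$z^*(n,k)\ge(\omega')^{\,n-n_1}k^n .$$

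This is at least $(\omega k)^n$ for large $n$. ∎

## 8. Concluding remarks.

Theorems 5 and 10 determine the dimensions in which the Bézout number bounds real solutions. Each of the identities $c(n,k)=k^n$, $z(n,k)=k^n$, and $z^*(n,k)=k^n$ holds for all $k$ if and only if $n\le3$. The threshold comes from the factor $(n-1)/2$ in Theorem 3, which first exceeds one at $n=4$.

Several questions are not settled here. For $n\ge4$, we have the sharp leading constant only when the complex solution set has dimension at most one. For large $k$, the exponential growth rate of $z^*(n,k)/k^n$ in $n$ is confined only to an interval from about $1.366$ to $2$. Theorem 10 needs large degree, so it does not determine the least number of variables in which a quartic merit function can have more than $2^n$ isolated zeros. Our bounds concern the zeros of sums of squares, and they do not count local minimizers at positive levels.

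## REFERENCES

[1] S. Barone and S. Basu, *On a real analog of Bezout inequality and the number of connected components of sign conditions*, Proc. Lond. Math. Soc., 112 (2016), pp. 115–145.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer-Verlag, Berlin, 1998.

[3] E. Brugallé, A. Degtyarev, I. Itenberg, and F. Mangolte, *Real algebraic curves with large finite number of real points*, Eur. J. Math., 5 (2019), pp. 686–711.

[4] M. Chardin and P. Philippon, *Régularité et interpolation*, J. Algebraic Geom., 8 (1999), pp. 471–481; erratum, 11 (2002), pp. 599–600.

[5] M.-D. Choi, T.-Y. Lam, and B. Reznick, *Real zeros of positive semidefinite forms* I, Math. Z., 171 (1980), pp. 1–26.

[6] W. Fulton, *Intersection Theory*, 2nd ed., Springer-Verlag, Berlin, 1998.

[7] R. Kenyon and A. Okounkov, *Planar dimers and Harnack curves*, Duke Math. J., 131 (2006), pp. 499–524.

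[8] G. Mikhalkin and H. Rullgård, *Amoebas of maximal area*, Internat. Math. Res. Notices, (2001), pp. 441–451.

[9] J. Milnor, *On the Betti numbers of real varieties*, Proc. Amer. Math. Soc., 15 (1964), pp. 275–280.

[10] L. Qi and K. L. Teo, *Multivariate polynomial minimization and its application in signal processing*, J. Global Optim., 26 (2003), pp. 419–433.

[11] L. Qi, Z. Wan, and Y.-F. Yang, *Global minimization of normal quartic polynomials based on global descent directions*, SIAM J. Optim., 15 (2004), pp. 275–302.

[12] B. Shapiro, *Problems around polynomials: The good, the bad and the ugly*, Arnold Math. J., 1 (2015), pp. 91–99.
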